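# A short proof of the diffusion limits for delayed rejection MCMC methods on product targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the two diffusion limits obtained by Bédard, Douc and Moulines for two-step Gaussian random walk delayed rejection algorithms. The chain starts in stationarity, and the target has i.i.d. components. Their common density is positive, has finite Fisher information, and its logarithm has a bounded continuous second derivative. These conditions are weaker than the original ones. The drift is identified by Bessel's inequality and the exchangeability of the coordinates, so the acceptance probability is never differentiated. The first coordinate then becomes an Euler scheme with i.i.d. noise and a vanishing remainder, and the limit follows from Donsker's theorem.

**AMS 2000 subject classifications:** Primary 60F05; secondary 65C40.

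**Keywords and phrases:** Delayed rejection, random walk Metropolis, weak convergence, diffusion, exchangeability.

## 1. Delayed rejection and its scaling limits

A Metropolis-Hastings algorithm explores a target density $\pi$ by proposing a candidate and either moving there or staying put. The delayed rejection strategy of Tierney and Mira (1999) and Green and Mira (2001) offers a second candidate when the first is refused. The second acceptance probability is adjusted to keep the chain reversible with respect to $\pi$.

Such algorithms can be compared in high dimension through their diffusion limits. For smooth product targets, Roberts, Gelman and Gilks (1997) showed that one coordinate of the stationary random walk Metropolis algorithm, suitably accelerated, converges to a Langevin diffusion. Bédard, Douc and Moulines (2014), hereafter BDM, proved two limits of this kind for delayed rejection. An independent second candidate leaves the speed of the diffusion unchanged (their Theorem 1). A second candidate on the same line as the first adds an explicit term to the speed (their Theorem 4).

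The proofs in BDM rest on a generator convergence theory imported from Bédard, Douc and Moulines (2012). It requires estimates that are uniform over sets of typical states, and bounds on two derivatives of averaged acceptance probabilities. We know of no other proof for delayed rejection.

Other routes exist for the Metropolis algorithm. Mattingly, Pillai and Stuart (2012) separate a drift from a martingale, and use the continuity of the map from noise to solution. Durmus *et al.* (2017) prove tightness and identify a martingale problem, using explicit Gaussian integrals of the Metropolis acceptance function. Zanella, Bédard and Kendall (2017) prove Mosco convergence of Dirichlet forms. Agrawal *et al.* (2023) extend the generator method to other acceptance functions.

Our goal is to prove both theorems of BDM from textbook facts, for a stationary start and under assumption (A) below, which their hypotheses imply. We borrow several ideas:

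- The expansion of the log-likelihood ratio goes back to Roberts, Gelman and Gilks (1997).
- The concluding continuity argument is that of Mattingly, Pillai and Stuart (2012).
- Resampling the gradient component of a Gaussian increment is the device behind the coupling of Papp and Sherlock (2022).
- The symmetry of the acceptance rule is used to identify limiting constants by Vogrinc and Kendall (2021), and by Dobson, Sanz-Serna and Zygalakis (2026) in their study of acceptance rates and jumping distances.

The step we have not found elsewhere is the drift estimate of Lemma 6(i). It shows that convergence in probability of the acceptance probabilities, with no rate, already determines the drift.

Sections 2 and 3 describe the two algorithms and state their limits, and Section 4 discusses the argument. Appendix A proves a general limit theorem, from which Appendices B and C deduce the two results.

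## 2. The two-step algorithm with independent proposals

We work under the following assumption.

**(A)** The target on $\mathbb R^{T+1}$ is $\pi(x)=\prod_{t=0}^T f(x_t)$, where $f$ is a positive probability density. The function $g=\ln f$ is twice continuously differentiable, $g''$ is bounded, and
$$
\mathcal I\triangleq\int g'(x)^2f(x)\,\mathrm dx<\infty .
$$

Assumption (A1) of BDM also requires $g''$ to be Lipschitz and $\int|g'|^4f$ to be finite, so it implies (A). The square in $\mathcal I$ is missing from their display (17), but appears in their (A.18).

Throughout, $\varepsilon=T^{-1/2}$, $a_+=\max(a,0)$, and $\varphi$ is the standard Gaussian density in any dimension. The scales $\ell_1,\ell_2$ are fixed nonzero real numbers.

**Algorithm 1** (Independent proposals). *Let $x$ be the current state.*

*(a) Draw independent standard Gaussian vectors $Z,Z'$, and set $Y^1=x+\ell_1\varepsilon Z$ and $Y^2=x+\ell_2\varepsilon Z'$.*

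*(b) Move to $Y^1$ with probability $\alpha_1(x;Y^1)=1\wedge\pi(Y^1)/\pi(x)$.*

*(c) If $Y^1$ is refused, move to $Y^2$ with probability*
$$
\alpha_2(x,Y^1;Y^2)=1\wedge\frac{\pi(Y^2)\,q(Y^1-Y^2)\,[1-\pi(Y^1)/\pi(Y^2)]_+}{\pi(x)\,q(Y^1-x)\,[1-\pi(Y^1)/\pi(x)]_+},
$$
*where $q$ is the density of $\ell_1\varepsilon Z$. Otherwise, stay at $x$.*

For a chain $(X[n],n\ge0)$ on $\mathbb R^{T+1}$, the accelerated first coordinate is
$$
W_T[s]=X_0[\lfloor Ts\rfloor],\qquad s\ge0 .
$$
For $\lambda\ge0$, let $W^\lambda$ solve
$$
\mathrm dW[s]=\sqrt\lambda\,\mathrm dB[s]+\frac\lambda2\,g'(W[s])\,\mathrm ds, \tag{1}
$$
where $W[0]$ has density $f$ and is independent of the standard Brownian motion $B$. The solution exists and is unique because $g'$ is Lipschitz. We write $\Rightarrow$ for weak convergence in the Skorokhod topology as $T\to\infty$. With $G$ a standard Gaussian variable, set
$$
A_1(u)=1\wedge \mathrm e^u,\qquad \tilde\alpha_1(\kappa)=\mathbb E\big[A_1(\kappa G-\kappa^2/2)\big].
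$$

**Theorem 1** (BDM, Theorem 1). *Assume (A), and run Algorithm 1 from $X[0]\sim\pi$. Then $W_T\Rightarrow W^{\lambda_1}$, where*
$$
\lambda_1=\ell_1^2\,\tilde\alpha_1(\ell_1\mathcal I^{1/2}).
$$

The proof is in Appendix B. It shows that, from a state drawn from $\pi$, the probability of moving to the second candidate is exponentially small in $T$.

## 3. The two-step algorithm with common proposal

The second algorithm builds both candidates from one Gaussian vector. Let $\bar\Psi(x,y)=x+\ell_1\ell_2^{-1}(y-x)$.

**Algorithm 2** (Common proposal; Algorithm 4 of BDM). *Let $x$ be the current state.*

*(a) Draw a standard Gaussian vector $Z$, and set $Y^i=x+\ell_i\varepsilon Z$ for $i=1,2$.*

*(b) Move to $Y^1$ with probability $\alpha_1(x;Y^1)$.*

*(c) If $Y^1$ is refused, move to $Y^2$ with probability*
$$
\bar\alpha_2(x;Y^2)=1\wedge\frac{[\pi(Y^2)-\pi(\bar\Psi(Y^2,x))]_+}{[\pi(x)-\pi(\bar\Psi(x,Y^2))]_+}.
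$$
*Otherwise, stay at $x$.*

Define $A_2(u,v,w)=[1-\mathrm e^u]_+\wedge[\mathrm e^v-\mathrm e^w]_+$ and
$$
\tilde\alpha_2(\kappa_1,\kappa_2,\kappa_3)=\mathbb E\big[A_2(\kappa_1G-\kappa_1^2/2,\ \kappa_2G-\kappa_2^2/2,\ \kappa_3G-\kappa_3^2/2)\big].
$$

**Theorem 2** (BDM, Theorem 4). *Assume (A), and run Algorithm 2 from $X[0]\sim\pi$. Then $W_T\Rightarrow W^{\lambda_1+\lambda_2}$, where $\lambda_1$ is as in Theorem 1 and*
$$
\lambda_2=\ell_2^2\,\tilde\alpha_2\big(\ell_1\mathcal I^{1/2},\ \ell_2\mathcal I^{1/2},\ (\ell_2-\ell_1)\mathcal I^{1/2}\big).
$$

The proof is in Appendix C.

## 4. Discussion

The difficulty in these theorems lies in the drift. About $T$ increments are added, so the conditional mean of each must be known up to $o(\varepsilon^2)$. An increment has size $\varepsilon$, so an error of $o(1)$ in the acceptance probability seems to give only $o(\varepsilon)$. BDM recover the missing factor by expanding the acceptance probability in the first coordinate.

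We instead estimate the whole drift vector. The coordinates of $Z$ are orthonormal random variables, so an error $D$ in the step length changes $\mathbb E[DZ]$ by at most $(\mathbb E D^2)^{1/2}$ in Euclidean norm, whatever the dimension. By symmetry, each coordinate carries a fraction $1/(T+1)$ of the mean squared error. This supplies the missing factor $\varepsilon$.

The corners of $A_1$ and $A_2$ therefore play no role. The same argument covers any fixed number of candidates on a common line, under conditions (B1-2) below. With one candidate, it gives the limit of Roberts, Gelman and Gilks (1997). We do not treat the irregular targets of Durmus *et al.* (2017), nor do we revisit the numerical optimization of the speeds in BDM.

## Appendix A: Scaling limit for moves along a Gaussian direction

Fix real numbers $\ell_1,\dots,\ell_K$. Let $F_1,\dots,F_K$ be nonnegative functionals of a function $\rho:\mathbb R\to(0,\infty)$, which stands for the target restricted to a line. They do not depend on $T$, and satisfy the following conditions.

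**(B1)** Each $F_j(\rho)$ is a continuous function of the values of $\rho$ at finitely many fixed points. Moreover, $F_j(k\rho)=kF_j(\rho)$ for $k>0$, and $\sum_jF_j(\rho)\le\rho(0)$.

**(B2)** For each $j$, $F_j\big(\rho(\ell_j-\cdot)\big)=F_j(\rho)$.

The basic example is the Metropolis rule $F_1(\rho)=\rho(0)\wedge\rho(\ell_1)$. For $x,z\in\mathbb R^{T+1}$ and $u,c\in\mathbb R$, put
$$
\rho_{x,z}(c)=\pi(x+c\varepsilon z),\qquad p_j(x,z)=\frac{F_j(\rho_{x,z})}{\pi(x)},
$$
$$
\gamma_u(c)=\varphi(u-c\sqrt{\mathcal I}),\qquad a_j(u)=\frac{F_j(\gamma_u)}{\varphi(u)} .
$$
By homogeneity,
$$
a_j(u)=F_j\big(c\mapsto \mathrm e^{c\sqrt{\mathcal I}u-c^2\mathcal I/2}\big). \tag{A.1}
$$
Consider the chain that, from $x$, draws a standard Gaussian vector $Z$ and moves to $x+\ell_j\varepsilon Z$ with probability $p_j(x,Z)$. With the remaining probability it stays at $x$.

**Theorem 3.** *Assume (A) and (B1-2), and start this chain from $X[0]\sim\pi$. Then $W_T\Rightarrow W^\lambda$, where $\lambda=\sum_j\ell_j^2\,\mathbb E[a_j(G)]$.*

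The three lemmas below are under the same assumptions. The first records two consequences of the symmetry (B2).

**Lemma 4.** *The chain leaves $\pi$ invariant, and $\mathbb E[G\,a_j(G)]=\frac12\ell_j\sqrt{\mathcal I}\;\mathbb E[a_j(G)]$ for each $j$.*

*Proof.* The involution $(x,z)\mapsto(x+\ell_j\varepsilon z,-z)$ exchanges the current state and the $j$-th candidate. It preserves $\mathrm dx\,\varphi(z)\mathrm dz$ and turns $\rho_{x,z}$ into $\rho_{x,z}(\ell_j-\cdot)$. By (B2), it therefore preserves $\pi(x)p_j(x,z)\,\mathrm dx\,\varphi(z)\mathrm dz$. This is detailed balance for the $j$-th move, and invariance follows.

Likewise, $u\mapsto\ell_j\sqrt{\mathcal I}-u$ turns $\gamma_u$ into $\gamma_u(\ell_j-\cdot)$. Hence $\varphi(u)a_j(u)$ is symmetric about $\frac12\ell_j\sqrt{\mathcal I}$, which gives the identity. ∎

We now examine one transition. Let $X\sim\pi$, $Z\sim\mathcal N(0,\mathrm I_{T+1})$, $V\sim\mathrm{Unif}(0,1)$ and $G'\sim\mathcal N(0,1)$ be independent. Write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Define a unit vector $e$ by
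$$
\varepsilon\nabla\ln\pi(X)=\sqrt{\mathcal I_T}\;e,\qquad \mathcal I_T=\frac1T\sum_{t=0}^Tg'(X_t)^2,
$$
taking $e=(T+1)^{-1/2}(1,\dots,1)$ if $\mathcal I_T=0$. The $L^1$ law of large numbers gives $\mathbb E|\mathcal I_T-\mathcal I|\to0$.

From now on, $G=\langle e,Z\rangle$. Given $X$, the variable $G$ is standard Gaussian, the vector $Z-Ge$ is centered Gaussian, and $G$, $Z-Ge$, $V$, $G'$ are independent.

Cut $(0,1)$ into consecutive intervals of lengths $p_1(X,Z),\dots,p_K(X,Z)$, followed by a remainder. Set $\Theta=\ell_j$ if $V$ falls in the $j$-th interval, and $\Theta=0$ if it falls in the remainder. The next state of the chain is then $X+\varepsilon\Theta Z$.

Define $\tilde\Theta$ in the same way, with the same $V$, from the lengths $a_1(G),\dots,a_K(G)$. The pair $(G,\tilde\Theta)$ is independent of $X$, and its law does not depend on $T$. By the definition of $\lambda$ and Lemma 4,
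$$
\mathbb E[\tilde\Theta^2]=\lambda,\qquad \mathbb E[\tilde\Theta G]=\tfrac12\lambda\sqrt{\mathcal I}. \tag{A.2}
$$
Both $\Theta$ and $\tilde\Theta$ are bounded in absolute value by $\ell=\max_j|\ell_j|$.

**Lemma 5.** *As $T\to\infty$, $\mathbb P[\Theta\ne\tilde\Theta]\to0$.*

*Proof.* The functions $f'=g'f$ and $f''=(g''+g'^2)f$ are integrable. Hence $f'$ vanishes at $\pm\infty$ and $\int f''=0$, that is, $\int g''f=-\mathcal I$.

Fix $c\in\mathbb R$. Taylor's formula gives
$$
\ln\frac{\pi(X+c\varepsilon Z)}{\pi(X)}=c\sqrt{\mathcal I_T}\,G+\frac{c^2}{2T}\sum_{t=0}^Tg''(X_t)Z_t^2+\eta_T,
$$
where
$$
\mathbb E|\eta_T|\le c^2\,\mathbb E\Big[Z_0^2\sup_{|h|\le|c\varepsilon Z_0|}|g''(X_0+h)-g''(X_0)|\Big].
$$
This bound tends to $0$ by dominated convergence. By the law of large numbers, we conclude that
$$
\ln\frac{\pi(X+c\varepsilon Z)}{\pi(X)}-\Big(c\sqrt{\mathcal I}\,G-\frac{c^2\mathcal I}{2}\Big)\to0\quad\text{in probability.}
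$$
The law of $G$ is fixed, and continuous functions are uniformly continuous on compact sets. So (B1) and (A.1) give $p_j(X,Z)-a_j(G)\to0$ in probability, hence in $L^1$ by boundedness.

Finally, $\Theta\neq\tilde\Theta$ forces $V$ to lie between two corresponding cut points. Thus
$$
\mathbb P[\Theta\ne\tilde\Theta]\le K\sum_j\mathbb E|p_j(X,Z)-a_j(G)|\to0 .\qquad∎
$$

The next lemma identifies the drift and the noise. Define
$$
r(X)=\mathbb E[\Theta Z\mid X]-\frac\lambda2\,\varepsilon\nabla\ln\pi(X),\qquad \tilde Z=Z+(G'-G)e,\qquad \xi=\tilde\Theta\tilde Z_0 .
$$

**Lemma 6.**

*(i) $\sqrt T\,\|r_0(X)\|\to0$.*

*(ii) The variable $\xi$ is independent of $X$. Its law does not depend on $T$, and has mean $0$ and variance $\lambda$. Moreover, $\|\Theta Z_0-\xi\|\to0$.*

*Proof.* (i) Given $X$, the vector $Z-Ge$ is centered and independent of $\tilde\Theta$. By (A.2),
$$
\mathbb E[\tilde\Theta Z\mid X]=\mathbb E[\tilde\Theta G]\,e=\tfrac12\lambda\sqrt{\mathcal I}\,e .
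$$
With $D=\Theta-\tilde\Theta$, it follows that
$$
r(X)=\mathbb E[DZ\mid X]+\frac\lambda2\big(\sqrt{\mathcal I}-\sqrt{\mathcal I_T}\big)e .
$$
Given $X$, the variables $Z_0,\dots,Z_T$ are orthonormal, so Bessel's inequality yields
$$
\big|\mathbb E[DZ\mid X]\big|^2=\sum_{t=0}^T\big(\mathbb E[DZ_t\mid X]\big)^2\le\mathbb E[D^2\mid X].
$$
Using $(\sqrt a-\sqrt b)^2\le|a-b|$ and Lemma 5, we obtain
$$
\|r(X)\|\le\|D\|+\frac\lambda2\big(\mathbb E|\mathcal I_T-\mathcal I|\big)^{1/2}\to0 .
$$
Now $\mathbb E[\Theta Z\mid X=x]=\sum_j\ell_j\mathbb E[p_j(x,Z)Z]$, and $p_j(x,z)$ is unchanged when the coordinates of $x$ and $z$ undergo the same permutation. So permuting the coordinates of $x$ permutes those of $r(x)$ in the same way. As $X$ is exchangeable, so is $r(X)$. Therefore
$$
(T+1)\,\|r_0(X)\|^2=\|r(X)\|^2\to0 .
$$

(ii) Given $X$, the vector $\tilde Z=(Z-Ge)+G'e$ is standard Gaussian and independent of $(G,V)$. So $\xi$ is conditionally the product of $\tilde\Theta$ and an independent standard Gaussian variable. With (A.2), this proves the claims on its law. Next,
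$$
\Theta Z_0-\xi=DZ_0+\tilde\Theta\,(G-G')\,e_0 .
$$
The first term tends to $0$ in $L^2$ by Lemma 5 and the Cauchy-Schwarz inequality, since $D$ is bounded. The unit vector $e$ is exchangeable, so $\mathbb E[e_0^2]=1/(T+1)$. The second term thus has norm at most $\ell\sqrt{2/(T+1)}$. ∎

To sum the increments we use two standard results; see Billingsley (1999).

- *Donsker's theorem.* If the $\xi[n]$ are i.i.d. with a fixed law of mean $0$ and finite variance $\lambda$, then $T^{-1/2}\sum_{n\le\lfloor T\cdot\rfloor}\xi[n]\Rightarrow\sqrt\lambda B$.
- *The mapping theorem.* If $Y_T\Rightarrow Y$ and the measurable map $\Gamma$ is almost surely continuous at $Y$, then $\Gamma(Y_T)\Rightarrow\Gamma(Y)$.

*Proof of Theorem 3.* Run the chain with i.i.d. copies $(Z[n],V[n],G'[n])_{n\geq1}$ of $(Z,V,G')$, independent of $X[0]$. Let $\mathcal F_n$ be generated by $X[0]$ and the first $n$ copies. Construct $\Theta[n]$ and $\xi[n]$ as above, from $X[n-1]$ and the $n$-th copy.

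By Lemma 4, $X[n-1]\sim\pi$, so Lemma 6 applies to every step. In particular, $\xi[n]$ is independent of $\mathcal F_{n-1}$. The $\xi[n]$ are thus i.i.d. and independent of $X[0]$.

Put $b=\lambda g'/2$. By the definition of $r$,
$$
M[n]\triangleq\Theta[n]Z_0[n]-\xi[n]-\varepsilon\,b(X_0[n-1])-r_0(X[n-1])
$$
is $\Theta[n]Z_0[n]-\xi[n]$ minus its conditional mean given $\mathcal F_{n-1}$. It is therefore a martingale difference, with $\|M[n]\|\le\|\Theta Z_0-\xi\|$. Summing the increments $\varepsilon\Theta[n]Z_0[n]$ up to $N=\lfloor Ts\rfloor$ gives
$$
W_T[s]=Y_T[s]+\int_0^sb(W_T[u])\,\mathrm du,\qquad Y_T[s]=X_0[0]+\varepsilon\sum_{n=1}^N\xi[n]+R_T[s], \tag{A.3}
$$
where
$$
R_T[s]=\varepsilon\sum_{n=1}^NM[n]+\varepsilon\sum_{n=1}^Nr_0(X[n-1])-\Big(s-\frac NT\Big)b(X_0[N]).
$$
Fix $\tau>0$. Apply Doob's $L^2$ inequality to the first term and the triangle inequality to the second. For the third, bound a maximum of squares by their sum. By stationarity and Lemma 6,
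$$
\Big\|\sup_{s\le\tau}|R_T[s]|\Big\|\le2\sqrt\tau\,\|\Theta Z_0-\xi\|+\tau\sqrt T\,\|r_0(X)\|+\frac{\sqrt{T\tau+1}}{T}\cdot\frac{\lambda\sqrt{\mathcal I}}2\to0 .
$$
Donsker's theorem now yields $Y_T\Rightarrow W[0]+\sqrt\lambda B$, where $W[0]$ has density $f$ and is independent of $B$.

The function $b$ is Lipschitz, with constant $C$ say. For a cadlag path $y$, the equation $w=y+\int_0^\cdot b(w[u])\,\mathrm du$ has a unique cadlag solution $\Gamma(y)$. The map $\Gamma$ is measurable, being the limit of the Picard iterates. Gronwall's lemma gives
$$
\sup_{[0,\tau]}|\Gamma(y)-\Gamma(y')|\le \mathrm e^{C\tau}\sup_{[0,\tau]}|y-y'| .
$$
Skorokhod convergence to a continuous path is locally uniform convergence, so $\Gamma$ is continuous at every continuous path. By (A.3) and the mapping theorem,
$$
W_T=\Gamma(Y_T)\Rightarrow\Gamma\big(W[0]+\sqrt\lambda B\big),
$$
and the limit is the solution of (1). ∎

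## Appendix B: Proof of Theorem 1

Without step (c), Algorithm 1 is the random walk Metropolis algorithm. This is the chain of Appendix A with $K=1$ and $F_1(\rho)=\rho(0)\wedge\rho(\ell_1)$, which satisfies (B1-2). By (A.1), $\mathbb E[a_1(G)]=\tilde\alpha_1(\ell_1\mathcal I^{1/2})$. Theorem 3 thus gives the limit $W^{\lambda_1}$ for the Metropolis chain.

Run Algorithm 1 and the Metropolis chain from the same $X[0]$, with the same random inputs. They agree until a second candidate is accepted. The Metropolis chain is stationary, so the probability that they separate within $T\tau$ steps is at most $T\tau\beta_T$, where
$$
\beta_T=\mathbb E\big[(1-\alpha_1(X;Y^1))\,\alpha_2(X,Y^1;Y^2)\big],\qquad X\sim\pi .
$$
Let $k=\ell_2/\ell_1$. The definition of $\alpha_2$ gives $(1-\alpha_1)\alpha_2\le1\wedge S\le\sqrt S$, with
$$
S=\frac{\pi(Y^2)\,q(Y^1-Y^2)}{\pi(X)\,q(Y^1-X)}=\frac{\pi(X+\ell_2\varepsilon Z')}{\pi(X)}\cdot\frac{\varphi(Z-kZ')}{\varphi(Z)} .
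$$
Since $X$, $Z$ and $Z'$ are independent,
$$
\mathbb E[\sqrt S\mid Z']=\int\sqrt{\pi(x)\pi(x+\ell_2\varepsilon Z')}\,\mathrm dx\int\sqrt{\varphi(z)\varphi(z-kZ')}\,\mathrm dz .
$$
The first integral is at most $1$ by the Cauchy-Schwarz inequality, and the second equals $\exp(-k^2|Z'|^2/8)$. Hence
$$
\beta_T\le(1+k^2/4)^{-(T+1)/2}.
$$
So $T\tau\beta_T\to0$ for every $\tau$, and the two accelerated chains have the same limit. ∎

## Appendix C: Proof of Theorem 2

In Algorithm 2, $\bar\Psi(x,Y^2)=x+\ell_1\varepsilon Z$ and $\bar\Psi(Y^2,x)=x+(\ell_2-\ell_1)\varepsilon Z$. Given $Z$, the chain moves to $Y^1$ with probability $\alpha_1$ and to $Y^2$ with probability $(1-\alpha_1)\bar\alpha_2$. These probabilities are $F_j(\rho_{x,Z})/\pi(x)$ for $j=1,2$, where
$$
F_1(\rho)=\rho(0)\wedge\rho(\ell_1),\qquad F_2(\rho)=[\rho(0)-\rho(\ell_1)]_+\wedge[\rho(\ell_2)-\rho(\ell_2-\ell_1)]_+ .
$$
Both functionals are continuous and homogeneous, and $F_2(\rho)\le[\rho(0)-\rho(\ell_1)]_+=\rho(0)-F_1(\rho)$. So (B1) holds.

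Replacing $\rho$ by $\rho(\ell_j-\cdot)$ exchanges the two arguments of the minimum in $F_j$. So (B2) holds.

Finally, (A.1) gives
$$
\mathbb E[a_1(G)]=\tilde\alpha_1(\ell_1\mathcal I^{1/2}),\qquad \mathbb E[a_2(G)]=\tilde\alpha_2\big(\ell_1\mathcal I^{1/2},\ell_2\mathcal I^{1/2},(\ell_2-\ell_1)\mathcal I^{1/2}\big).
$$
Theorem 3 therefore applies with $\lambda=\lambda_1+\lambda_2$. ∎
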